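# The Communication Cost of Distributed Activity Detection with More Active Devices than Pilot Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits the antennas of a base-station must exchange to detect the active devices in massive random access. Each processing node observes a fixed number of antennas, and the nodes may follow any interactive protocol. We assume Gaussian signature sequences of length $L$, Rayleigh fading, and large-scale gains that have bounded ratio and are common to all nodes. On average $K$ out of polynomially many devices are active, where $L^{1+c}\le K\le L^{2-c}$. We obtain the trade-off among antennas, bits, false alarms and missed detections with its exact leading constant, for error probabilities from constant to polynomially small. The exact converse allows about $L^{1-c}$ times as many antennas as a centralized detector needs, and it holds up to a constant factor for any polynomial number of antennas. Unless fewer than $L$ errors of each kind are demanded, no protocol improves on one round of vector quantization that ignores the signature sequences. For stricter targets, a second round of soft information about a short list of devices saves an explicit factor of at most four, and further rounds save nothing more to first order. Given twice the centralized number of antennas, the best quantization rate is about 1.81 bits per complex sample.

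## I. Introduction

A base-station (BS) that serves many sporadic devices must identify the active ones from non-orthogonal signature sequences. Chen, Sohrabi and Yu [1] study two approximate message passing (AMP) detectors for a BS with several antennas. One processes all received signals centrally. The other, the parallel AMP-MMV algorithm of [2], keeps each signal at its antenna and exchanges soft information about the devices over several rounds. The two perform almost identically in the simulations of [1], but the exchange prevents the analysis given there from covering the second.

That comparison treats the exchange as free, whereas in a large array it is a main cost. How many bits are really needed? Should they describe the devices or the received samples? How much do repeated rounds help? The last question is the hardest, because an interactive protocol can learn which devices are in doubt and spend its remaining bits on them.

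This paper answers the three questions when the active devices far outnumber the pilot symbols, so that many antennas must cooperate.

### A. Related Work

Large arrays permit reliable detection with more active devices than pilot symbols [3], and with up to nearly $L^2$ of them [4]. The centralized antenna requirement, of order $(K/L)^2\log N$, appears in a closely related support recovery model in [5]. These results place no limit on communication.

Under limited fronthaul, [6] compares the forwarding of samples with the forwarding of local detection results. Schemes based on likelihood ratios or local estimates are developed in [7]–[9]. These works evaluate particular schemes and give no converse over all protocols.

General lower bounds for distributed inference are available for means, correlations and other parameters [10]–[13], and distributed support recovery is studied in [14]. Interaction is known to improve the order of the sample complexity in some sparse problems [15]. Such bounds are typically tight up to constant or logarithmic factors. The closest result with an exact constant is [16], which concerns a single correlation coefficient and two parties. We know of no earlier exact characterization for interactive activity detection.

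Several of our ingredients are borrowed. Screening followed by refinement is the principle of distilled sensing [17]. The bound for a single node is related to quantization on Grassmann manifolds [18]. The converse uses the rectangle property of protocols, Skorokhod's embedding, and the two-replica identity of spin glass theory. Comparing an adaptive experiment with one Gaussian shift is also an idea in privacy accounting [19].

### B. Main Contributions

Under Assumption 1 below, and with the limit on the number of antennas stated in Theorem 1, this paper finds the first-order optimal trade-off both for interactive and for one-shot protocols.

For example, take equal gains, no noise, and at least twice the centralized number of antennas. Choose the error probabilities just small enough for the expected number of errors to vanish. The minimum number of bits is then asymptotic to

$$
2\gamma\,\frac{K^2}{L}\Big(\sqrt{\ln K}+\sqrt{\ln (N/L)}\Big)^2,\qquad \gamma\approx3.54,
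$$

where $N$ is the number of devices. For one-shot protocols, $N/L$ is replaced by $N$. Shorter pilots are therefore paid for almost proportionally in communication.

The main technical result, Proposition 5, states that a protocol cannot concentrate its bits on more than $L^{1+o(1)}$ devices. Every other device receives no more information than plain quantization would give it.

### C. Paper Organization and Notations

Section II gives the model and Section III the main theorem. Sections IV and V prove achievability and the converse. Section VI evaluates the formulas, and Section VII concludes. The propositions are proved in the appendix.

We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a vector $y$, $\bar y=y/\|y\|$. The standard Gaussian tail function is $Q$. Limits are taken as $L\to\infty$, and $C$ denotes constants independent of $L$. A quantity is *negligible* if it is $O(L^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All bounds are uniform over protocols.

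## II. System Model

There are $N$ devices with independent activity indicators $a_n\sim\mathrm{Bernoulli}(\lambda)$, and $K=\lambda N$. Device $n$ has a deterministic large-scale gain $g_n$ and a signature sequence $s_n\sim\mathcal{CN}(0,I/L)$. Let $S=[s_1,\dots,s_N]$.

The $M$ antennas are divided into $M/J$ nodes of $J$ antennas. Node $m$ observes

$$
Y_m=\sum_{n=1}^N a_ng_ns_nh_{nm}+W_m\in\mathbb C^{L\times J}. \tag{1}
$$

The row vectors $h_{nm}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and $W_m$ has i.i.d. $\mathcal{CN}(0,\sigma_w^2)$ entries. All these variables are independent. Given $(S,a)$, the $M$ received vectors are i.i.d. $\mathcal{CN}(0,\Sigma)$, where

$$
\Sigma=\sigma_w^2I+\sum_n a_ng_n^2s_ns_n^*,\qquad \mathbb E\Sigma=\tau^2I,\qquad \tau^2=\sigma_w^2+\frac{\lambda}{L}\sum_ng_n^2 .
$$

The number $\tau^2$ is the initial state of the AMP state evolution in [1].

All nodes know $S$, the gains, and a common random seed, which also supplies any private randomness. For each value of these, a *protocol* is a finite binary tree. At each inner vertex, a specified node broadcasts a bit computed from its observation. The leaf reached is the *transcript* $\Pi$, and it determines the decisions $\hat a_n$.

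A protocol has *cost* $B$ if the tree always has at most $2^B$ leaves. This includes all protocols that send at most $B$ bits, as ours do. A protocol is *one-shot* if each node sends one message that does not depend on the other messages.

A protocol *meets the target* $(p_F,p_M)$ if, for every $n$,

$$
\Pr(\hat a_n=1\mid a_n=0)\le p_F,\qquad \Pr(\hat a_n=0\mid a_n=1)\le p_M .
$$

These probabilities include the randomness of $S$.

**Assumption 1.** The numbers $c\in(0,1/4)$, $J$ and $g_{\max}$ are fixed, and:

1. $L^{1+c}\le K\le L^{2-c}$ and $\lambda\le1/2$, while $N$, $M$ and $\sigma_w^2$ are at most $L^{1/c}$.
2. $1\le g_n\le g_{\max}$, and for each $\epsilon>0$ the fraction of devices with $g_n\le1+\epsilon$ stays bounded away from zero.
3. $L^{-1/c}\le p_F,p_M\le 1/2-c$.

The second condition normalizes the gain of the weakest devices to one. Note that $\tau^2\ge K/L\ge L^c$.

## III. Trade-off Between Antennas and Bits

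Let

$$
x_F=Q^{-1}(p_F),\quad x_M=Q^{-1}(p_M),\quad x_N=Q^{-1}(L/N),\quad x_K=Q^{-1}(L/K),
$$

and define

$$
d_0=x_F+x_M,\qquad d_1=\max\big\{\min(x_F,x_N)+x_M,\ \ x_F+\min(x_M,x_K)\big\}. \tag{2}
$$

Then $d_0/2\le d_1\le d_0$ and $1/C\le d_0\le C\sqrt{\ln L}$. Moreover, $d_1<d_0$ exactly when both $Np_F<L$ and $Kp_M<L$.

Let $\psi$ be the least concave majorant of $(1-2^{-R})^2$ on $R\ge0$. It is given by

$$
\psi(R)=\begin{cases}R/\gamma,&R\le R_*,\\ (1-2^{-R})^2,&R\ge R_*,\end{cases}\qquad \gamma=\frac{R_*}{(1-2^{-R_*})^2}\approx3.542,
$$

where $R_*\approx1.813$ is the positive root of $2^R=1+2R\ln2$. Define the effective number of antennas as

$$
\Psi=M\,\psi\Big(\frac{B}{ML}\Big).
$$

**Theorem 1.** Let Assumption 1 hold and fix $\eta\in(0,1)$. The following statements hold for all sufficiently large $L$.

(a) If $M\ge(1+\eta)\tau^4d_0^2$ and $\Psi\ge(1+\eta)\tau^4d_1^2$, a two-round protocol of cost $B$ meets the target. If $\Psi\ge(1+\eta)\tau^4d_0^2$, a one-shot protocol does. Both run in polynomial time and do not use the individual gains.

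(b) If any protocol of cost $B$ meets the target, then
$$
M\ge(1-\eta)\tau^4d_0^2\quad\text{and}\quad B\ge L\tau^4d_0^2/C .
$$

(c) If a protocol of cost $B$ meets the target and $M\le\tau^4L^{1-c}$, then
$$
\Psi\ge(1-\eta)\tau^4d_1^2 .
$$
For a one-shot protocol, this holds with $d_0$ in place of $d_1$.

The condition on $M$ is the one a centralized detector faces. The new content is the condition on $\Psi$.

**Corollary 1.** Let Assumption 1 hold and let $2\tau^4d_0^2\le M\le\tau^4L^{1-c}$. The minimum cost of meeting the target is $(\gamma+o(1))L\tau^4d_1^2$. Among one-shot protocols it is $(\gamma+o(1))L\tau^4d_0^2$.

*Proof.* We have $\Psi\le B/(\gamma L)$, with equality if $B/(ML)\le R_*$. Equality holds near the stated costs because $\gamma/2<R_*$. ∎

The example in Section I-B is the case $p_F=1/(N\ln L)$, $p_M=1/(K\ln L)$ and $\tau^2=K/L$.

Both directions of the theorem use properties of the signature sequences. Put

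$$
\kappa=\ln^2L,\qquad k=\lceil\kappa^{13}\rceil,\qquad b=Lk,\qquad \phi(w)=\min(\|w\|^2,\kappa)-J .
$$

Let $S_{\mathcal I}$ contain the columns of $S$ indexed by $\mathcal I$.

**Proposition 1.** W.o.p., the pair $(S,a)$ is *regular*, meaning that it has the following properties.

- **(P1)** $|s_n^*s_{n'}-\delta_{nn'}|\le\kappa/\sqrt L$ for all $n,n'$.
- **(P2)** $\|\Sigma-\tau^2I\|\le C\sqrt{K/L}$, and $|\bar s_n^*\Sigma\bar s_n-\operatorname{tr}\Sigma/L-a_ng_n^2|\le C\kappa\sqrt K/L$ for all $n$.
- **(P3)** $\|S_{\mathcal I}\|^2\le C(1+\kappa|\mathcal I|/L)$ for all $\mathcal I$.
- **(P4)** $\|S_{\mathcal I}S_{\mathcal I}^*-(|\mathcal I|/L)I\|_F\le C\sqrt{\kappa|\mathcal I|}$ whenever $|\mathcal I|\le b$.
- **(P5)** Let $Z=[Z_1,\dots,Z_k]$ and $Z'=[Z'_1,\dots,Z'_k]$ be any matrices with $L\times J$ blocks such that $\|Z^*Z/L-I\|$ and $\|Z'^*Z'/L-I\|$ are at most $\kappa^{-4}$. For every $\mathcal I$ of size $b$,
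$$
\frac1b\sum_{n\in\mathcal I}\sum_{i=1}^k\phi(s_n^*Z_i)\phi(s_n^*Z_i')\le\sum_{i=1}^k\Big(\frac{\|Z_i^*Z_i'\|_F^2}{L^2}+C\kappa^{-4}\Big).
$$

*Proof.* See Appendix A.

## IV. User Activity Detection: Achievability

### A. Quantized Reports

A *report* of a received vector $y$ is a unit vector that equals, up to a phase,

$$
\hat u=\sqrt\rho\,\bar y+\sqrt{1-\rho}\,v. \tag{3}
$$

Here $\rho\in[0,1]$ is independent of $(S,a,y)$. Given all these variables, $v$ is uniform among the unit vectors orthogonal to $y$. We call $\bar\rho=\mathbb E\rho$ the quality of the report.

For fixed $R$, a report of quality arbitrarily close to $1-2^{-R}$ can be sent with $RL$ bits. Draw from the seed a Haar unitary matrix $H$ and the length $\chi$ of an independent $\mathcal{CN}(0,I)$ vector. Then $w=\chi H\bar y$ is $\mathcal{CN}(0,I)$ and is independent of $(S,a,y)$.

By the Gaussian rate-distortion theorem [20], there is a quantizer of fixed block length and rate at most $R$ whose distortion per sample is arbitrarily close to $2^{-R}$. We may take its codewords to be nonzero. Apply it blockwise to obtain $\hat w$, and set $\hat u=H^*\hat w/\|\hat w\|$. Haar invariance gives (3), with $\rho\ge1-\|w-\hat w\|^2/\|w\|^2$. The law of large numbers gives the claimed quality.

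From reports generated in the same way and independently at $M'$ antennas, form

$$
t_n=\frac1{\sqrt{M'}}\sum_{i=1}^{M'}\big(L|\bar s_n^*\hat u_i|^2-1\big),\qquad \mu=\frac{\bar\rho\sqrt{M'}}{\tau^2}. \tag{4}
$$

**Proposition 2.** Fix $\epsilon>0$ and an integer $j\ge1$. Let $M'$ be within a constant factor of $\tau^4d_0^2$, and condition on a regular $(S,a)$. For large $L$ and all $0\le x\le d_0$, each of the following events has probability at most $Q\big(\sqrt j\,(x+\epsilon d_0/2)\big)$:

- $j$ given inactive devices all have $t_n\ge x+\epsilon d_0$;
- $j$ given active devices all have $t_n\le\mu-x-\epsilon d_0$.

*Proof.* See Appendix B.

### B. Proof of Theorem 1(a)

The definition of $\psi$ gives

$$
\Psi=\max_{R\ge R_*}\ \min\Big(M,\frac B{RL}\Big)(1-2^{-R})^2 .
$$

Restricting $R$ to a suitable fixed finite set loses an arbitrarily small factor. Hence, for some $\epsilon=\epsilon(\eta)>0$, at most $(1-\epsilon)B$ bits provide reports with

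$$
\mu\ge d+2\epsilon d_0,
$$

where $d=d_0$ under the one-shot hypothesis and $d=d_1$ otherwise. Use the fewest antennas that achieve this, so that Proposition 2 applies. Irregular $(S,a)$ have negligible probability, also given $a_n$.

*1) One round.* If $d=d_0$, declare $n$ active when $t_n\ge x_F+\epsilon d_0$. Up to negligible terms, the error probabilities are at most $Q(x_F+\epsilon d_0/2)$ and $Q(x_M+\epsilon d_0/2)$. The target is met.

*2) Two rounds.* In the remaining case, $x_N<x_F$, $x_K<x_M$ and $d_1=\max(x_N+x_M,\,x_F+x_K)$. Declare $n$ active if $t_n\ge x_F+\epsilon d_0$, and inactive if $t_n\le x_N+\epsilon d_0$. Put all other devices on a list. Since $d_0\to\infty$ here, these decisions have error probabilities $o(p_F)$ and $o(p_M)$.

Let $X$ count the inactive devices on the list. We have $e^{-x_N^2/2}=L^{1+o(1)}/N$ and $x_Nd_0\ge(\ln L)/C$. Proposition 2 therefore gives

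$$
\mathbb E\binom Xj\le\Big(Ne^{-(x_N+\epsilon d_0/2)^2/2}\Big)^j\le L^{(1-2\delta)j}
$$

for some $\delta>0$ independent of $j$. Thus $X\le L^{1-\delta}$ w.o.p. A listed active device has $t_n\le\mu-x_K-\epsilon d_0$, and there are at most $2K$ active devices w.o.p. The same argument bounds the number of these on the list. The protocol aborts if the list is longer than $2L^{1-\delta}$, which has negligible probability.

In the second round, $\lceil(1+2\epsilon)^2\tau^4d_0^2\rceil\le M$ antennas send $L|\bar s_n^*\bar y|^2$ for each listed $n$. With $O(\ln L)$ bits per value, this gives the statistic (4) for $\rho=1$ to within $o(1)$. Compare it with $x_F+\epsilon d_0$.

By Proposition 2, applied with a slightly smaller $\epsilon$, this test has unconditional error probabilities $o(p_F)$ and $o(p_M)$. A union bound over the two rounds shows that the target is met. The second round uses $O(\tau^4d_0^2L^{1-\delta}\ln L)=o(B)$ bits. ∎

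## V. User Activity Detection: Converse

Condition on the seed and on a regular $(S,a)$, and denote the resulting law by $P$. The observations that lead to a given vertex of the protocol form a product set. For the transcript, write this set as $\prod_mA_m$, and define

$$
D_m=\ln\frac1{P(Y_m\in A_m)},\qquad R_m=\frac{D_m}{JL\ln2}.
$$

The transcript has probability $\exp(-\sum_mD_m)$, and there are at most $2^B$ transcripts. Hence, except with probability $e^{-\kappa}$,

$$
\sum_mD_m\le B\ln2+\kappa. \tag{5}
$$

Let $P^{(n)}$ be the law of the observations when $a_n$ is flipped. Put

$$
\Omega=\tau^2\Sigma^{-1},\quad Z_m=\tau\Sigma^{-1}Y_m,\quad v_n=s_n^*\Omega s_n,\quad e_n=(1-2a_n)g_n^2/\tau^2 .
$$

The columns of $Z_m$ are $\mathcal{CN}(0,\Omega)$. By (P1) and (P2), both $\|\Omega-I\|$ and $|v_n-1|$ are $O(L^{-c/2})$. By the matrix inversion lemma, the likelihood ratio of $P^{(n)}$ to $P$ at node $m$ is

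$$
\ell_n(Z_m)=(1+e_nv_n)^{-J}\exp\Big(\frac{e_n\|s_n^*Z_m\|^2}{1+e_nv_n}\Big). \tag{6}
$$

The likelihood ratio of the transcript is $\prod_mX_{nm}$, where $X_{nm}=\mathbb E[\ell_n(Z_m)\mid\Pi]$. We measure the information collected about device $n$ by

$$
U_n=\sum_m(X_{nm}-1)^2 .
$$

### A. Reduction to a Gaussian Test

Let $G_\mu(p)=Q(\mu-Q^{-1}(p))$, with $G_\mu(p)=0$ for $p\ge1$. This convex, nonincreasing function is the optimal error curve for testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

**Proposition 3.** Let $u\ge0$ and $\mu^2=(u+\kappa/\tau)/(1-4/\tau)$. For every protocol and every $n$,

$$
P^{(n)}(\hat a_n=a_n)\ge G_\mu\big(P(\hat a_n\ne a_n)+P(U_n>u)+\delta_L\big),
$$

where $\delta_L$ is negligible.

*Proof.* See Appendix C.

### B. Few Devices Can Be Favored

The next proposition limits what the transcript reveals about one node. Let $\Gamma_m=\mathbb E[Z_mZ_m^*\mid\Pi]$.

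**Proposition 4.** W.o.p., every node satisfies
$$
\|\Gamma_m\|_F^2/L^2\le J\psi(R_m)+CL^{-c/2}.
$$

*Proof.* See Appendix D.

The protocol knows $S$ and can adapt to it, so $\Gamma_m$ may be aligned with chosen signature sequences. This can benefit only a few devices.

**Proposition 5.** W.o.p., fewer than $b$ devices satisfy $U_n>g_n^4V/\tau^4$, where

$$
V=\Big(1+\frac C\kappa\Big)\Psi+\frac{C\min(\kappa^2M,B)}L+C\kappa^{15}. \tag{7}
$$

*Proof.* See Appendix E.

### C. Proof of Theorem 1(b) and (c)

Fix a small $\epsilon>0$. Let $\mathcal C=\{n:g_n\le1+\epsilon\}$, so that $|\mathcal C|\ge N/C$. Put $u=(1+\epsilon)^4V/\tau^4$.

*1) Interactive protocols.* By Proposition 5, the average over $n\in\mathcal C$ of $\Pr(U_n>u\mid a_n=0)$ is at most $Cb/N$. Given $a_n=1$, the average is at most $Cb/K$. Irregular $(S,a)$ can be counted in these exceptional events.

Average Proposition 3 over $n\in\mathcal C$, $S$, the seed and the other activities, first with $a_n=0$ and then with $a_n=1$. Jensen's inequality gives

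$$
p_M\ge G_\mu(p_F+Cb/N),\qquad p_F\ge G_\mu(p_M+Cb/K). \tag{8}
$$

Since $b=L^{1+o(1)}$,
$$
Q^{-1}(p_F+Cb/N)=(1+o(1))\min(x_F,x_N).
$$
Indeed, the argument is $(1+o(1))p_F$ if $p_F\ge L^{-c/2}$. Otherwise one uses $Q^{-1}(p)\sim\sqrt{2\ln(1/p)}$. The same applies to the second inequality in (8). Hence $\mu\ge(1-o(1))d_1$, that is,

$$
V\ge(1-o(1))(1+\epsilon)^{-4}\tau^4d_1^2. \tag{9}
$$

We always have $V\le CB/L+o(\tau^4)$, which proves the bound on $B$ in (b). If $M\le\tau^4L^{1-c}$, then $V=(1+o(1))\Psi+o(\tau^4)$. This proves the first claim of (c).

*2) One-shot protocols.* Now $X_{n1},X_{n2},\dots$ are independent under $P$. Define

$$
\bar U_n=\sum_m\mathbb E\min\big((X_{nm}-1)^2,\tau^{-2}\big),
$$

evaluated with $a_n=0$. This quantity depends only on $S$, the seed and the other activities. By (12) below and Bernstein's inequality,
$$
|U_n-\bar U_n|\le(\bar U_n+\kappa)/\tau\quad\text{w.o.p.}
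$$

Let $n$ be uniform on $\mathcal C$. Let $\mathcal H$ be the event that the configuration with $a_n=0$ is regular and that $\bar U_n\le(u+\kappa/\tau)/(1-1/\tau)$. Proposition 5 and the last display give $\Pr(\mathcal H)=1-o(1)$. On $\mathcal H$, and with $a_n=0$, we have $U_n\le(1+o(1))u+o(1)$ w.o.p.

The event $\mathcal H$ is independent of $a_n$. Conditioning on it therefore increases each error probability by a factor of at most $1+o(1)$. Averaging Proposition 3 given $\mathcal H$ yields
$$
(1+o(1))p_M\ge G_\mu\big((1+o(1))p_F\big),\qquad \mu^2=(1+o(1))u+o(1).
$$
Thus (9) holds with $d_0$ in place of $d_1$.

*3) Number of antennas.* Suppose that $M\le M'=\lfloor(1-\eta)\tau^4d_0^2\rfloor$. Take $n\in\mathcal C$, and give the detector $M'$ unquantized antennas and all other activities.

By (6), the normalized energy along $s_n$ is then sufficient. It is a Gamma variable of shape $M'$, whose scale is $1$ if $a_n=0$ and $1+g_n^2v_n/\tau^2$ if $a_n=1$. Here $v_n$ is computed with $a_n=0$. W.o.p., the second scale is at most $1+e$, where $e=(1+\epsilon)^3/\tau^2$.

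The optimal error curve of this test is convex and improves as the scale grows. Hence a threshold $t$ for the scales $1$ and $1+e$ meets the target up to negligible terms. Cramér's theorem, stated in Appendix B, gives

$$
M'+(1-o(1))x_F\sqrt{M'}\le t\le(1+e)\big(M'-(1-o(1))x_M\sqrt{M'}\big).
$$

Therefore $e\sqrt{M'}\ge(1-o(1))d_0$. This is a contradiction when $\epsilon$ is small. ∎

## VI. Numerical Examples

The following values come from the limiting formulas, not from simulation. The table shows one-shot quantization at $R$ bits per complex sample.

| $R$ | Antennas, in units of $\tau^4d_0^2$ | Bits, in units of $L\tau^4d_0^2$ |
|---|---|---|
| 1 | 4.00 | 4.00 |
| 1.81 | 1.95 | 3.54 |
| 3 | 1.31 | 3.92 |
| 6 | 1.03 | 6.19 |

Rates below $R_*$ are dominated, since it is better to leave some antennas silent. For the example of Section I-B with $K=L^{3/2}$ and $N=L^2$, interaction reduces the cost to about 71% of the one-shot value.

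In comparison, suppose that every node sends at least one bit about every device, as in a direct implementation of parallel AMP-MMV. By Theorem 1(b), this takes at least $(1-\eta)N\tau^4d_0^2/J$ bits. It exceeds the optimum of Corollary 1 by a factor of order at least $N/L$.

## VII. Conclusion

Under the conditions of Theorem 1, an optimal distributed detector describes the received samples first. It exchanges soft information only about the fewer than $L$ devices that then remain in doubt. Knowledge of the individual large-scale gains does not lower the first-order cost of meeting a common error target, which parallels an observation in [1].

The theorem does not cover $K=O(L)$, which is the range simulated in [1]. It also does not cover designed signature sequences, or gains that differ between nodes. For $M>\tau^4L^{1-c}$ it gives only the order of the cost. In that range the total received energy becomes informative once the other activities are revealed, and this produces the middle term of (7).

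## Appendix

### A. Proof of Proposition 1

Property (P1) follows from Bernstein's inequality and a union bound. So does the second part of (P2): given $s_n$ and $a$, the terms $|\bar s_n^*s_{n'}|^2-\|s_{n'}\|^2/L$ with $n'\ne n$ are independent, centered and subexponential at scale $1/L$.

Bernstein's inequality on a net of the unit sphere gives $\|\sum_na_ng_n^2(s_ns_n^*-I/L)\|\le C\sqrt{K/L}$. Also, $|\sum_n(a_n-\lambda)g_n^2|\le\kappa\sqrt K$ w.o.p. This proves the first part of (P2).

Let $|\mathcal I|=j$. By Gaussian concentration [21], a 1-Lipschitz function of $S_{\mathcal I}$ exceeds its mean by $\sqrt{j\kappa/L}$ with probability at most $e^{-j\kappa}$. This allows a union bound over the at most $N^j$ sets. Taking the operator norm gives (P3).

For (P4), take
$$
f=\big\|(S_{\mathcal I}S_{\mathcal I}^*)^{1/2}-\sqrt{j/L}\,I\big\|_F .
$$
This function is 1-Lipschitz, because the vector of singular values is. The triangle inequality gives $\mathbb Ef\le2\sqrt j$. The identity $\mathbb E\|S_{\mathcal I}S_{\mathcal I}^*-(j/L)I\|_F^2=j$ gives $\mathbb Ef\le\sqrt L$. Hence $f\le3\sqrt{\min(j,L)}$ for all sets with $j\le b$. The norm in (P4) is at most $(\|S_{\mathcal I}\|+\sqrt{j/L})f$, so (P3) completes the bound.

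For (P5), first fix $Z$, $Z'$ and $\mathcal I$. Let
$$
F(s)=\frac1k\sum_i\phi(s^*Z_i)\phi(s^*Z_i').
$$
Without the truncation in $\phi$, the $i$th term has mean
$$
\frac{\|Z_i^*Z_i'\|_F^2}{L^2}+\Big(\frac{\|Z_i\|_F^2}L-J\Big)\Big(\frac{\|Z_i'\|_F^2}L-J\Big).
$$
The last product is $O(\kappa^{-8})$, and the effect of truncation is negligible.

The function $\phi$ is bounded by $\kappa$ and is $2\sqrt\kappa$-Lipschitz. Since $\|Z\|,\|Z'\|\le2\sqrt L$, the function $F$ is $C\kappa^{3/2}k^{-1/2}$-Lipschitz in the standard Gaussian vector $\sqrt Ls$. Its average over $\mathcal I$ therefore exceeds its mean by $\kappa^{-4}$ with probability at most
$$
\exp\big(-bk/(C\kappa^{11})\big)\le\exp(-b\kappa^2/C).
$$

There are at most $e^{Cb\ln L}$ sets $\mathcal I$. The admissible pairs $(Z,Z')$ have an $L^{-2}$-net of size $e^{CLk\ln L}=e^{Cb\ln L}$. A union bound proves the claim on the net. It extends to all pairs because $\|s_n\|\le2$. ∎

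### B. Proof of Proposition 2

We use Cramér's theorem in the following form [22]. Let $\xi_1,\dots,\xi_r$ be i.i.d. with variance $\sigma^2\ge1/C$ and $\mathbb Ee^{|\xi_1|/C}\le C$. Then

$$
\Pr\Big(\sum_i(\xi_i-\mathbb E\xi_i)\ge x\sigma\sqrt r\Big)=Q(x)\Big(1+O\Big(\frac{1+x^3}{\sqrt r}\Big)\Big)
$$

for $0\le x\le r^{1/6}$, with a constant that depends only on $C$.

We first compute the mean of a term in (4). Write $\Sigma=(\operatorname{tr}\Sigma/L)(I+\Delta)$. Then $\operatorname{tr}\Delta=0$, and (P2) gives $\|\Delta\|^2\le C/\tau^2$. The identity $\|y\|^{-2}=\int_0^\infty e^{-t\|y\|^2}dt$ yields

$$
\mathbb E\,\bar y\bar y^*=\int_0^\infty\frac{(I+\Delta)\big(I+t(I+\Delta)\big)^{-1}}{\det\big(I+t(I+\Delta)\big)}\,dt .
$$

The numerator equals $(1+t)^{-1}I+(1+t)^{-2}\Delta+O(t\|\Delta\|^2)$. The determinant lies between $(1+t(1-\|\Delta\|))^L$ and $(1+t(1+\|\Delta\|))^L$. Since the trace of the left side is one,

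$$
L\,\mathbb E\,\bar y\bar y^*=I+(1+o(1))\Delta+O(\|\Delta\|^2/L), \tag{10}
$$

where the factor $1+o(1)$ is a scalar.

By (3), $L\,\mathbb E\hat u\hat u^*-I$ equals $(L\bar\rho-1)/(L-1)$ times $L\,\mathbb E\bar y\bar y^*-I$. Using (10), (P2) and $K\le L^{2-c}$, we obtain

$$
\mathbb E\big[L|\bar s_n^*\hat u|^2-1\big]=\big(\bar\rho\,a_ng_n^2+o(1)\big)/\tau^2. \tag{11}
$$

Next consider $j$ distinct devices. By (P1), (P2) and (3), the variables $\sqrt L\,\bar s_n^*\hat u$ converge jointly to independent $\mathcal{CN}(0,1)$ variables, uniformly over regular $(S,a)$. They are uniformly sub-Gaussian, because $|\bar s_n^*\bar y|^2$ and $|\bar s_n^*v|^2$ are each dominated by a constant multiple of a $\mathrm{Beta}(1,L-1)$ variable.

The average of the $j$ statistics $t_n$ thus has variance $(1+o(1))/j$. By (11), its mean is $o(d_0)$ for inactive devices and at least $\mu-o(d_0)$ for active ones. Cramér's theorem bounds each of the two probabilities by
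$$
(1+o(1))\,Q\big(\sqrt j\,(x+\epsilon d_0-o(d_0))\big).
$$
The claim follows because $d_0$ is bounded away from zero. ∎

### C. Proof of Proposition 3

Drop the index $n$ from $X_{nm}$, and discard vertices of probability zero. At a vertex with product set $\prod_mA_m$, put $X_m=P^{(n)}(A_m)/P(A_m)$. A transmitted bit changes only the speaker's $X_m$. It multiplies this number by a positive factor that takes at most two values and has mean one under $P$.

Let $\beta$ be a standard Brownian motion and let $\Lambda(t)=e^{\beta(t)-t/2}$. We generate the transcript from $\Lambda$. At each vertex, run $\Lambda$ until it has been multiplied by one of the two factors, and move to the corresponding child. Optional stopping shows that the transition probabilities are correct. If the factor is identically one, choose the child by an independent coin and use no time.

Let $T$ be the time at which a leaf is reached. Then $\Lambda(T)$ is the likelihood ratio of the transcript. Each $X_m$ extends to a bounded continuous martingale. It satisfies $dX_m=X_m\,d\beta$ while node $m$ speaks, and is constant otherwise.

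Let $E=\{\hat a_n=a_n\}\cap\{T\le\mu^2\}$. Optional stopping gives
$$
P^{(n)}(\hat a_n=a_n)\ge\mathbb E[\Lambda(T)1_E]=\mathbb E[\Lambda(\mu^2)1_E].
$$
The variable $\Lambda(\mu^2)$ is the likelihood ratio of a Gaussian shift of size $\mu$. By the Neyman–Pearson lemma, the right side is at least $G_\mu(P(E^c))$. It remains to show that $U_n\le u$ implies $T\le\mu^2$, outside a negligible event.

From (6), $\|\ell_n-1\|_p\le C_p/\tau^2$ for each fixed $p$ and large $L$. The same bound holds for $X_m(T)-1$, by conditional Jensen. Doob's inequality and a union bound give

$$
\max_m\sup_t|X_m(t)-1|\le1/\tau\quad\text{w.o.p.} \tag{12}
$$

Let $X(t)$ be the value belonging to the current speaker. Itô's formula gives
$$
U_n=\int_0^TX^2dt+\mathcal M_T,\qquad \mathcal M_t=2\int_0^t(X-1)X\,d\beta .
$$
Under (12), $\langle\mathcal M\rangle_T\le4\tau^{-2}\int_0^TX^2dt$. The exponential martingale inequality gives
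$$
-\mathcal M_T\le\frac\tau2\langle\mathcal M\rangle_T+\frac\kappa\tau
$$
except with probability $e^{-\kappa}$. Hence, w.o.p.,

$$
U_n\ge(1-2/\tau)(1-1/\tau)^2T-\kappa/\tau\ge(1-4/\tau)T-\kappa/\tau .
$$

This is the required implication. ∎

### D. Proof of Proposition 4

Let $\mathcal E$ be the event that, for all $n,m,m'$,

$$
\|s_n^*Z_m\|^2\le\kappa,\qquad \big\|Z_m^*Z_{m'}-\delta_{mm'}(\operatorname{tr}\Omega)I\big\|\le\kappa\sqrt L. \tag{13}
$$

It holds w.o.p. by Bernstein's inequality. If a variable $\xi$ has a polynomially bounded second moment, then $\mathbb E[|\xi|1_{\mathcal E^c}]$ is negligible. By Markov's inequality, $\mathbb E[|\xi|1_{\mathcal E^c}\mid\Pi]$ is also negligible w.o.p. We use this for polynomially many variables. Here and in Appendix E, conditional expectations may therefore be restricted to $\mathcal E$ at negligible cost.

Fix a node and a transcript. Before conditioning, $\tilde Z=\Omega^{-1/2}Z_m$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Let $O$ be the orthogonal projector onto its column space. On $\mathcal E$ we have $\|Z_mZ_m^*/L-O\|_F\le CL^{-c/2}$. It thus suffices to bound $\bar O=\mathbb E[O\mid\Pi]$.

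Let $\mathsf P$ project onto the top $\nu=\lceil\sqrt L\rceil$ eigenvectors of $\bar O$. Since $\operatorname{tr}\bar O=J$, every other eigenvalue is at most $J/\nu$. Let $\rho_1,\dots,\rho_J$ be the $J$ largest eigenvalues of $\mathsf PO\mathsf P$. Jensen's inequality gives

$$
\|\bar O\|_F^2\le\|\mathsf P\bar O\mathsf P\|_F^2+\frac{J^2}\nu\le\mathbb E\Big[\sum_i\rho_i^2\,\Big|\,\Pi\Big]+\frac{J^2}\nu. \tag{14}
$$

Now hold $\mathsf P$ fixed and consider the unconditioned law of
$$
\Theta=\prod_i(1-\rho_i)=\frac{\det\big(\tilde Z^*(I-\mathsf P)\tilde Z\big)}{\det(\tilde Z^*\tilde Z)} .
$$
This ratio depends only on the column space of $\tilde Z$, so it is independent of its denominator. Each determinant is a product of independent Gamma variables. With $q=L-\nu-J$, it follows that

$$
\mathbb E\,\Theta^{-q}=\prod_{i=0}^{J-1}\frac{\Gamma(L-\nu-i-q)\,\Gamma(L-i)}{\Gamma(L-\nu-i)\,\Gamma(L-i-q)}\le L^{J\nu}.
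$$

Given the transcript, $\tilde Z$ is conditioned on a set of probability $e^{-D_m}$. Jensen's inequality therefore gives
$$
q\,\mathbb E[\ln(1/\Theta)\mid\Pi]\le D_m+J\nu\ln L .
$$

Finally, $\rho^2\le\psi(\log_2\frac1{1-\rho})$. The function $\psi$ is concave, increasing, Lipschitz and at most one, with $\psi(0)=0$. Hence

$$
\mathbb E\Big[\sum_i\rho_i^2\,\Big|\,\Pi\Big]\le J\psi\Big(\frac{D_m+J\nu\ln L}{Jq\ln2}\Big)\le J\psi(R_m)+\frac{C\ln L}{\sqrt L}.
$$

Together with (14), this proves the proposition. ∎

### E. Proof of Proposition 5

Let $\xi_{nm}=(X_{nm}-1)/e_n$, so that $U_n=g_n^4\tau^{-4}\sum_m\xi_{nm}^2$. It suffices to prove that, w.o.p.,

$$
\frac1b\sum_{n\in\mathcal I}\sum_m\xi_{nm}^2\le V\quad\text{for every }\mathcal I\text{ of size }b. \tag{15}
$$

Indeed, any $b$ exceptional devices would violate (15).

Expand (6) as

$$
\ell_n(Z)-1=e_n\big(\|s_n^*Z\|^2-Jv_n\big)+e_n^2\,r_n(s_n^*Z). \tag{16}
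$$

The remainder $r_n$ has mean zero and bounded second moment. On the ball $\|w\|^2\le\kappa$, it is bounded by $C\kappa^2$ and is $C\kappa^{3/2}$-Lipschitz. Call a node *heavy* if $D_m>L/\kappa^3$, and *light* otherwise.

*1) Heavy nodes.* By (13) and (16),
$$
\xi_{nm}=\mathbb E[\phi(s_n^*Z_m)\mid\Pi]+O(L^{-c/2}).
$$
Let $(Z'_m)$ be an independent copy of $(Z_m)$ given $\Pi$. Then
$$
\xi_{nm}^2=\mathbb E\big[\phi(s_n^*Z_m)\phi(s_n^*Z_m')\mid\Pi\big]+O(\kappa L^{-c/2}),
$$
and $\mathbb E[\|Z_m^*Z_m'\|_F^2\mid\Pi]=\|\Gamma_m\|_F^2$.

Divide the heavy nodes into groups of $k$. The fewer than $k$ nodes left over contribute at most $Ck\kappa^2$ to (15). When both copies satisfy (13), every group meets the hypothesis of (P5). Apply (P5), take conditional expectations, and use Proposition 4. This gives

$$
\frac1b\sum_{n\in\mathcal I}\sum_{m\text{ heavy}}\xi_{nm}^2\le\sum_{m\text{ heavy}}\big(J\psi(R_m)+C\kappa^{-4}\big)+C\kappa^{15}. \tag{17}
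$$

For a heavy node, $\kappa^{-4}\le C\psi(R_m)/\kappa$.

*2) Light nodes.* Fix a light node, and write $D=D_m$ and $\Delta=\Gamma_m-J\Omega$. By (16),
$$
\xi_{nm}=s_n^*\Delta s_n+e_n\,\mathbb E[r_n(s_n^*Z_m)\mid\Pi].
$$

Consider the remainder first. Compose each $r_n$ with the projection onto the ball $\|w\|^2\le\kappa$. This changes its conditional and unconditional means negligibly. By (P3), the resulting map from $Z_m$ to $\mathbb R^{\mathcal I}$ has squared Lipschitz constant at most $C\kappa^4b/L$.

By Gaussian concentration, conditioning on a set of probability $e^{-D}$ shifts the mean of a 1-Lipschitz function by at most $C\sqrt D$. Apply this in the direction of the shift. Up to a negligible term, we obtain

$$
\frac1b\sum_{n\in\mathcal I}\big(e_n\mathbb E[r_n\mid\Pi]\big)^2\le\frac{C\kappa^4D}{\tau^4L}. \tag{18}
$$

For the quadratic term, let $\theta_i>-1$ be the eigenvalues of $\Omega^{-1/2}\Delta\Omega^{-1/2}/J$. The conditional law of $Z_m$ has relative entropy $D$ with respect to its unconditional law. Gaussian laws maximize entropy for given second moments, so
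$$
D\ge J\sum_i\big(\theta_i-\ln(1+\theta_i)\big)\ge\frac J4\sum_i\min(\theta_i^2,|\theta_i|).
$$
Separating the eigenvalues above one gives $\Delta=\Delta'+\Delta''$, where
$$
\Delta'\succeq0,\qquad \operatorname{tr}\Delta'\le CD,\qquad \|\Delta''\|\le C,\qquad \|\Delta''\|_F^2\le CD .
$$

By (13), each $s_n^*\Delta's_n$ is at most $C\kappa$. By (P3), the $L$ largest of these numbers sum to at most $C\kappa D$. Each remaining one is therefore at most $C\kappa D/L$. Thus

$$
\frac1b\sum_{n\in\mathcal I}(s_n^*\Delta's_n)^2\le\frac{C\kappa^2D}b+\frac{C\kappa^2D^2}{L^2}\le\frac{CD}{\kappa L}. \tag{19}
$$

Next let $z_n=s_n^*\Delta''s_n-\operatorname{tr}\Delta''/L$. By (P4), any $j\le b$ of these numbers have a sum of magnitude at most $C\sqrt{j\kappa D}$. The $j$th largest positive value is therefore at most $C\sqrt{\kappa D/j}$. The same holds for the magnitudes of the negative values. Summing squares gives

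$$
\frac1b\sum_{n\in\mathcal I}z_n^2\le\frac{C\kappa D\ln b}b\le\frac{CD}{\kappa L}. \tag{20}
$$

It remains to bound the trace. The Frobenius bound gives $(\operatorname{tr}\Delta''/L)^2\le CD/L$. On the other hand, (13) gives $|\operatorname{tr}\Delta|\le C\kappa\sqrt L$, so
$$
(\operatorname{tr}\Delta''/L)^2\le C\kappa^2/L+CD^2/L^2 .
$$

For a light node, $D/L\le C\psi(R_m)$. Combining the two trace bounds with (18)–(20) gives, up to a negligible term,

$$
\frac1b\sum_{n\in\mathcal I}\xi_{nm}^2\le\frac C\kappa\psi(R_m)+\frac{C\min(\kappa^2,D_m)}L. \tag{21}
$$

*3) Summation.* By (5) and the concavity of $\psi$,
$$
\sum_mJ\psi(R_m)\le\Psi+C\kappa/L,\qquad \sum_m\min(\kappa^2,D_m)\le\min(\kappa^2M,B)+\kappa .
$$
Adding (17) to the sum of (21) over the light nodes proves (15). None of the excluded events depends on $\mathcal I$, so the bound holds for all such sets simultaneously. ∎
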